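# Approximate Comparison of Sequential Experiments: The Sharp Rate for Normal Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenshtein proved that, under bounded completeness, sufficiency for every fixed sample size implies sequential sufficiency. We determine how far this extends to positive deficiencies when the first experiment consists of $m\ge2$ independent $N(\theta,I)$ observations, $\theta$ ranges over $R^d$, and the second experiment is arbitrary. If all the fixed size deficiencies are at most $\varepsilon\le 1/2$, the largest possible sequential deficiency is, up to absolute constants,
$$\min\Big\{1,\ \frac{d^{3/2}\sqrt{\log m}}{\log(1/\varepsilon)}\Big\}.$$
Applications are given to infinite horizons, infinite dimensions and stopping problems.

## INTRODUCTION

Suppose a statistician knows that, for each $n$, the observations $X_1,\dots,X_n$ are nearly as informative as $Y_1,\dots,Y_n$. He would like to conclude that the first sequence is nearly as useful as the second when decisions are made while the data arrive. The assumption lets him imitate $Y_1,\dots,Y_n$ by a different rule for each $n$. The conclusion requires a single rule, which never revises what it has already produced.

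The exact form of this problem was solved by Greenshtein [5, Theorem 4.1]. If $X_1,\dots,X_n$ has a boundedly complete sufficient statistic and is sufficient for $Y_1,\dots,Y_n$ in the sense of Blackwell [2], for every $n$, then $\{X_i\}$ is sequentially sufficient for $\{Y_i\}$. That work is restricted to zero deficiency, whereas comparisons with a normal experiment are usually approximate, in the sense of Le Cam [7]. Norberg [10] extended Le Cam's deficiency and its risk characterization to filtered experiments. Later work treats special classes of decision problems: additively separable ones [13], discounted ones [11], and stopping problems with large sampling budgets [8]. We know of no earlier quantitative version of Greenshtein's theorem.

We give the sharp version for independent normal observations with known covariance and an unrestricted mean in $R^d$. An error $\varepsilon$ at each sample size can become a sequential error of order $1/\log(1/\varepsilon)$, already with two real observations and an ordinary stopping problem. In general the worst error is multiplied by $d^{3/2}\sqrt{\log m}$, where $m$ is the horizon, until it reaches order one. If $d$ or $m$ is infinite, the sequential deficiency can equal 1 however small $\varepsilon$ is. Thus bounded completeness alone gives no approximate version of the theorem.

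Several ingredients are borrowed. Joining compatible kernels by conditioning is Greenshtein's method [5, Lemma 4.2]. The near uniformity of a normal vector modulo a lattice is the smoothing phenomenon of Micciancio and Regev [9]. Kernels with compactly supported Fourier transform, and the logarithmic rates they give, are familiar in deconvolution [12]. Lemma 4.2 below is a sequential form of the fact that a normal sample can be enlarged by a fraction of order $d^{-1/2}$ [1].

Section 1 contains the definitions and the main theorem. Section 2 gives a motivating example. The lower bound is proved in Section 3 and the upper bound in Section 4. Applications are given in Section 5. Statements are numbered within sections, so that Lemma 4.2 means Lemma 2 of Section 4.

## Section 1: Formulation of the Problem

Let $X_1,\dots,X_m$ be independent $N(\theta,I)$ vectors, $\theta\in R^d$. Let $Y_1,\dots,Y_m$ take values in standard Borel spaces and have joint law $G_\theta$, measurable in $\theta$. The $Y_i$ may be dependent. Write $X_{(n)}=(X_1,\dots,X_n)$, define $Y_{(n)}$ likewise, and let $G^n_\theta$ be the law of $Y_{(n)}$.

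Put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1:** The deficiency at sample size $n$ is
$$\delta_n=\inf_T\sup_\theta\|E_\theta T(X_{(n)},\cdot)-G_\theta^n\|,$$
where $T$ runs over Markov kernels.

**Definition 2:** A sequential randomization $\Delta$ produces $Y_1',\dots,Y_m'$, where $Y_n'$ is a measurable function of $X_{(n)}$ and an auxiliary variable $U$. The variable $U$ is independent of the observations, and its law does not depend on $\theta$. If $\mu_{\theta\Delta}$ is the law of the output, the sequential deficiency is
$$\delta_{\rm seq}=\inf_\Delta\sup_\theta\|\mu_{\theta\Delta}-G_\theta\|.$$

Equivalently, $\Delta$ is a sequence of kernels $\Delta_n(dy_n\mid x_{(n)},y_{(n-1)})$, as in [5]. Here and below we use the fact that a kernel into a product of standard Borel spaces has jointly measurable conditional distributions.

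If $\delta_{\rm seq}<\alpha$, then for any loss with values in $[0,1]$, every sequential procedure based on $\{Y_i\}$ is matched within $\alpha$, at every $\theta$, by one based on $\{X_i\}$. For the converse see [10]. We will not need it, since our lower bound comes from an explicit decision problem.

**Definition 3:** $\omega(\varepsilon,d,m)$ is the supremum of $\delta_{\rm seq}$ over all $\{Y_i\}$ such that $\delta_n\le\varepsilon$ for every $n\le m$.

Greenshtein's theorem gives $\omega(0,d,m)=0$. For $\varepsilon>0$ write
$$\ell=\log(1/\varepsilon),\qquad \tau=\frac{d^{3/2}\sqrt{\log m}}{\ell}.$$

**Theorem 1:** For all $d\ge1$, $2\le m<\infty$ and $0<\varepsilon\le1/2$,
$$c\min(1,\tau)\le\omega(\varepsilon,d,m)\le C\min(1,\tau).$$
Moreover, $\omega\to1$ along any sequence of such triples for which $\tau\to\infty$.

This follows from Theorems 3.1 and 4.1.

## Section 2

The example in this section shows where the logarithm comes from. The last digits of a future observation say almost nothing about $\theta$, yet they can indicate whether that observation is worth its cost.

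**Definition 1:** A stopping problem consists of a prior, a countable set of terminal actions, a measurable terminal loss with values in $[0,1]$, and a cost $\beta>0$ per observation. Its Bayes risks under the two experiments are denoted by $r(X)$ and $r(Y)$.

These are Bayesian versions of the $\langle N,\delta\rangle$ problems of [5].

**Example 1:** Let $d=1$, $2\le m\le\infty$, and let $h>0$ be small. Put
$$Y_1=(X_1,\ X_2\bmod h),\qquad Y_n=X_n\quad(n\ge2).$$
Relative to the uniform law, $X_2\bmod h$ has density
$$1+2\sum_{k\ge1}e^{-2\pi^2k^2/h^2}\cos\big(2\pi k(x-\theta)/h\big).$$
This is within $\varepsilon=3e^{-2\pi^2/h^2}$ of 1. Hence $\delta_1\le\varepsilon$, and clearly $\delta_n=0$ for $n\ge2$. We will find a stopping problem with
$$r(X)-r(Y)\ge c/\log(1/\varepsilon).\tag{1}$$

Take the prior $N(0,1)$, the actions $a\in(h/3)\mathbb Z$, and the gain $e^{-(\theta-a)^2/2}$. The loss is one minus the gain. Let $t_n\le h/6$ be the distance from the posterior mean $(X_1+\dots+X_n)/(n+1)$ to the action set. The best expected gain given $X_{(n)}$ is
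$$u_n=g_ne^{-g_n^2t_n^2/2}=g_n-b_nt_n^2+O(h^4),\qquad g_n=\sqrt{\tfrac{n+1}{n+2}},\quad b_n=g_n^3/2 .$$
Choose the cost $\beta=g_2-g_1-b_2h^2/108$, which is about $0.05$. The net benefit of the second observation is
$$W=u_2-\beta-u_1=b_1t_1^2+b_2(h^2/108-t_2^2)+O(h^4).$$

Consider first $\{X_i\}$. We have $g_1-g_0>0.1$, and $g_{n+1}-g_n<0.03$ for $n\ge2$. So for small $h$ the Bayes rule takes one or two observations. Given $X_1$, the law of $t_2/h$ is within $\varepsilon$ of the uniform law on $[0,1/6]$, whose second moment is $1/108$. Hence $E(W|X_1)=b_1t_1^2+O(h^4)$, and the optimal net gain is
$$Eu_1-\beta+E\big[E(W|X_1)^+\big]=Eu_1-\beta+EW+O(h^4).$$

Now $W$ is a function of $Y_1$. An observer of $\{Y_i\}$ may therefore take the second observation exactly when $W>0$, and use the same terminal actions as above. The law of $(\theta,X_1,X_2\bmod h)$ is within $\varepsilon$ of the law in which the last component is independent and uniform. So his net gain is $Eu_1-\beta+EW^++O(\varepsilon)$.

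It follows that $r(X)-r(Y)\ge E(-W)^+-O(h^4)$. As $h\to0$,
$$h^{-2}E(-W)^+\to E\big(b_2s_2^2-b_2/108-b_1s_1^2\big)^+>0,$$
where $s_1,s_2$ are independent and uniform on $[0,1/6]$. Since $h^2\sim2\pi^2/\log(1/\varepsilon)$, this proves (1).

## Section 3

In this section we replace $h\mathbb Z$ by a lattice in $R^d$, and give a new preview each time the sample size doubles. A randomization may offset one rounding error against the next, so the main task is to show that the errors accumulate nevertheless.

**Theorem 1:** For $d\ge1$, $2\le m<\infty$ and $0<\varepsilon\le1/2$, there is an experiment $\{Y_i\}$ with $\delta_n\le\varepsilon$ for all $n\le m$ and $\delta_{\rm seq}\ge c\min(1,\tau)$. For these experiments, $\delta_{\rm seq}\to1$ whenever $\tau\to\infty$.

The proof uses three lemmas.

**Lemma 1:** There are a lattice $\Lambda\subset R^d$ and $r>0$, with $r^2\ge cd^2/(d+\ell)$, such that for all $\mu,z\in R^d$ and $V\sim N(\mu,I)$:

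(i) The density of $V\bmod\Lambda$ relative to the uniform law is within $\varepsilon$ of 1.

(ii) $P(\operatorname{dist}(V,z+\Lambda)\le r)\le2^{-d}$.

**Proof:** Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. Define $R>0$ by $5^de^{-R^2/2}=\varepsilon/2$, so that $R^2\le C(d+\ell)$.

By the Minkowski–Hlawka theorem [4], in every dimension there is a lattice packing of balls with density at least $2^{-d}$. Thus there is a lattice $\Gamma$ with minimum distance $R$ and covolume at most $v_dR^d$. Let
$$\Lambda=\{x:\ x\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma\}.$$
Its covolume is at least $(2\pi)^d/(v_dR^d)$.

The density in (i) has Fourier series $\sum_{\xi\in\Gamma}e^{-|\xi|^2/2}e^{i\xi\cdot(x-\mu)}$. For $k\ge1$, comparison of volumes shows that at most $(2k+3)^d\le5^{kd}$ points of $\Gamma$ satisfy $kR\le|\xi|<(k+1)R$. Therefore
$$\sum_{\xi\ne0}e^{-|\xi|^2/2}\le\sum_{k\ge1}5^{kd}e^{-kR^2/2}=\sum_{k\ge1}(\varepsilon/2)^k\le\varepsilon,$$
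which proves (i).

Take $r=d/(3eR)$. A ball of radius $r$ in $R^d/\Lambda$ has uniform measure at most
$$v_d^2\,(rR/2\pi)^d\le(erR/d)^d=3^{-d}.$$
By (i), the probability in (ii) is at most $\frac32\,3^{-d}\le2^{-d}$. $\square$

**Lemma 2:** Let $Z\sim N(0,I)$ in $R^d$ and $p=P(|Z|^2\le d)$. Then $|Z+z|^2$ increases stochastically with $|z|$, and
$$P(|Z+z|^2\le d)\le p-c\min(1,|z|^2/\sqrt d).$$

**Proof:** The law of $|Z+z|^2$ is the mixture of the laws $\chi^2_{d+2k}$, where $k$ is Poisson with mean $|z|^2/2$. This gives the first assertion.

Let $F_k$ and $f_k$ be the distribution function and density of $\chi^2_k$. Recall that $F_k-F_{k+2}=2f_{k+2}$ and $f_{k+2}(x)=xf_k(x)/k$. Stirling's formula gives $f_d(d)\ge c/\sqrt d$. For $0\le i\le\sqrt d$ it follows that
$$f_{d+2i+2}(d)=f_d(d)\prod_{s=0}^i(1+2s/d)^{-1}\ge e^{-2}f_d(d).$$
Hence
$$F_d(d)-F_{d+2k}(d)\ge c\min(1,k/\sqrt d)\ge c(1-e^{-k/\sqrt d}).$$
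Average over $k$, and use $1-e^{-1/\sqrt d}\ge1/(2\sqrt d)$. The result is at least $c(1-e^{-|z|^2/(4\sqrt d)})$. $\square$

**Lemma 3:** Let $p$ be as in Lemma 2, $0<\gamma\le p$ and $K\ge1$. Then
$$\max_k\big[P({\rm Bin}(K,p)\ge k)-P({\rm Bin}(K,p-\gamma)\ge k)\big]\ge c\min(1,\gamma\sqrt K).$$
The left side tends to 1 if $\gamma\sqrt K\to\infty$.

**Proof:** Since $p\to1/2$ as $d\to\infty$, we have $p_0\le p\le1-p_0$ for an absolute $p_0>0$. Take $k=\lceil Kp\rceil$. The derivative of $P({\rm Bin}(K,q)\ge k)$ in $q$ is $K\,P({\rm Bin}(K-1,q)=k-1)$.

For $p-p_0/(2\sqrt K)\le q\le p$, this derivative is at least $c\sqrt K$. For large $K$ this follows from the local de Moivre–Laplace theorem, and for the remaining $K$ from positivity and compactness. Integration gives the first assertion. The second follows from Chebyshev's inequality with $k=\lceil K(p-\gamma/2)\rceil$. $\square$

**Proof of Theorem 1:** Let $J=\lfloor\log_2m\rfloor$ and $V_0=X_1$. For $1\le j\le J$ put
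$$V_j=2^{-(j-1)/2}\sum_{2^{j-1}<i\le2^j}X_i,\qquad Q_j=V_j\bmod\Lambda .$$
Under $\theta$, the $V_j$ are independent normal vectors with covariance $I$. Define
$$Y_{2^j}=(V_j,Q_{j+1})\quad(0\le j<J),\qquad Y_{2^J}=V_J,$$
and let the other $Y_n$ be constant.

If $2^j\le n<2^{j+1}$, all of $Y_{(n)}$ is a function of $X_{(n)}$, except for $Q_{j+1}$ when $j<J$. That variable is independent of $X_{(n)}$. Replacing it by a uniform variable shows, by Lemma 1(i), that $\delta_n\le\varepsilon$.

*The displacements.* Fix a sequential randomization, with outputs $V_j',Q_j'$. We may assume that $V_j'$ lies in the coset $Q_j'$. Indeed, when it does not, replace it by the representative of $Q_j'$ in a fixed fundamental cell. This operation is sequential and preserves $G_\theta$, so it does not increase the distance to $G_\theta$.

Let
$$S_j=X_1+\dots+X_{2^j}=V_0+\sum_{i=1}^j2^{(i-1)/2}V_i,$$
and define $S_j'$ by the last expression with $V_i'$ in place of $V_i$. Put $D_j=2^{-j/2}(S_j-S_j')$. Then $V_j-V_j'=\sqrt2D_j-D_{j-1}$. Consequently
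$$\operatorname{dist}(V_j,Q_j')>r\quad\text{implies}\quad\max(|D_{j-1}|,|D_j|)>r/3.\tag{2}$$

*The test.* We judge the output by how well it predicts further observations. Give $\theta$ the prior $N(0,I)$. Given $\theta$, let $O_j\sim N(\theta,2^{-j}I)$, $0\le j\le J$, be independent of each other and of everything else. Let
$$\mathcal F_j=\sigma(U,X_{(2^j)},O_0,\dots,O_{j-1}).$$
Given $\mathcal F_j$, the parameter is normal with covariance $2^{-j-1}I$ and mean
$$M_j=2^{-j-1}\Big(S_j+\sum_{i<j}2^iO_i\Big).$$
Hence $Z_j=(2^{j+1}/3)^{1/2}(O_j-M_j)$ is $N(0,I)$ and independent of $\mathcal F_j$. In particular, the $Z_j$ are independent.

Define $Z_j'$ in the same way, with $S_j'$ in place of $S_j$. Then
$$Z_j'=Z_j+D_j/\sqrt6,\qquad D_j\text{ is }\mathcal F_j\text{ measurable}.\tag{3}$$
The sequence $(Z_j')$ is the same function of $(Y',O)$ as $(Z_j)$ is of $(Y,O)$. Given $\theta$, the sequence $O$ is independent of $Y$ and $Y'$. So the laws of $(Z_j)$ and $(Z'_j)$ are at distance at most $\sup_\theta\|\mu_{\theta\Delta}-G_\theta\|$. It remains to distinguish these two laws.

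There are $K=\lceil J/2\rceil$ odd indices $j\le J$. For each of them, choose $i\in\{j-1,j\}$ by an independent fair coin, and let $B_j'$ be the indicator of $|Z_i'|^2\le d$. The corresponding indicators $B_j$ formed from $(Z_i)$ have sum ${\rm Bin}(K,p)$.

Let $\mathcal H_j$ be generated by $\mathcal F_{j-1}$ and the earlier coins. The earlier indicators and $Q_j'$ are $\mathcal H_j$ measurable. Given $\mathcal H_j$ and $\theta$, the vector $V_j$ is normal with covariance $I$. By Lemma 1(ii) and (2),
$$P\big(\max(|D_{j-1}|,|D_j|)>r/3\ \big|\ \mathcal H_j\big)\ge1-2^{-d}\ge\tfrac12 .\tag{4}$$
For each of $i=j-1,j$, condition on $\mathcal F_i$ and the coins, and apply (3) and Lemma 2. Together with (4), this gives
$$P(B_j'=1\mid\mathcal H_j)\le p-\gamma,\qquad\gamma=c\min(1,r^2/\sqrt d).$$
Thus $\sum B_j'$ is stochastically smaller than ${\rm Bin}(K,p-\gamma)$.

By Lemma 1, $r^2/\sqrt d\ge c\min(\sqrt d,\ d^{3/2}/\ell)$. Since $K\ge c\log m$,
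$$\gamma\sqrt K\ge c\min(\sqrt{\log m},\ \tau).\tag{5}$$
Lemma 3 now yields $\delta_{\rm seq}\ge c\min(1,\tau)$.

*The limit.* Suppose $\tau\to\infty$. Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded. In the first case, (5) and Lemma 3 give $\delta_{\rm seq}\to1$.

In the second case $d^{3/2}/\ell\to\infty$. Hence $d\to\infty$, and $\lambda=r^2/54$ satisfies $\lambda/\sqrt d\to\infty$. The variable $|Z+z|^2$ has mean $d+|z|^2$ and variance $2d+4|z|^2$. Chebyshev's inequality gives
$$P\big(\max(|Z_0|^2,|Z_1|^2)\le d+\lambda/2\big)\ge1-16d/\lambda^2\to1 .$$
Using also (3), (4) and the monotonicity in Lemma 2,
$$P\big(\max(|Z_0'|^2,|Z_1'|^2)\le d+\lambda/2\big)\le2^{-d}+8(2d+4\lambda)/\lambda^2\to0 .$$
These bounds do not depend on $\Delta$, so again $\delta_{\rm seq}\to1$. $\square$

**Remark 1:** The tests used above do not depend on $\Delta$. Take the outputs as the actions, and the probability of failing the test, given $\theta$ and the outputs, as the loss. The lower bound is then a difference of Bayes risks in a single sequential decision problem with prior $N(0,I)$.

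## Section 4

In this section we show that the experiment of Section 3 is the worst possible, up to a constant.

**Theorem 1:** Let $2\le m<\infty$ and $0<\varepsilon\le1/2$. If $\delta_n\le\varepsilon$ for every $n\le m$, then $\delta_{\rm seq}\le C\tau$.

When $\varepsilon=0$, completeness forces the kernels for different sample sizes to be compatible [5]. When $\varepsilon>0$ they may be far from compatible at high frequencies. We remove those frequencies by adding noise. The noise has to shrink as the sample grows, so we introduce one component for each dyadic block at the outset, and remove the components one at a time.

**Convention:** $\varphi_v$ is the law $N(0,vI)$. For a kernel $T$ on $R^d$ and a probability measure $\nu$, put
$$\nu T(x,A)=\int T(x+z,A)\,\nu(dz).$$
By $[v,T]_\theta$ we mean the law of a pair $(W,y)$, where $W\sim N(\theta,vI)$ and $y$ is drawn from $T(W,\cdot)$.

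Let $\rho$ be the density proportional to $(\sin x/x)^6$, rescaled to have variance 1. It is symmetric and has a finite fourth moment. Its Fourier transform vanishes outside $[-b,b]$ for an absolute constant $b$. Let $\kappa_u$ be the law of $\sqrt u(\xi_1,\dots,\xi_d)$, where the $\xi_i$ are independent with density $\rho$.

**Lemma 1:** For $u,v>0$:

(i) $\sup|\kappa_u*f|\le e^{b^2dv/(2u)}\sup|\varphi_v*f|$ for every bounded measurable $f$.

(ii) $\|\varphi_v*\kappa_u-\varphi_{v+u}\|\le Cd(u/v)^2$.

**Proof:** (i) Bernstein's inequality [3, Chapter 11] states that $\|g'\|_{L^1}\le B\|g\|_{L^1}$ if $g\in L^1(R)$ and its Fourier transform vanishes outside $[-B,B]$. Let $g$ be the density of $\sqrt u\,\xi_1$, so that we may take $B=b/\sqrt u$. Then the series
$$\sum_{k\ge0}\frac{(-v/2)^k}{k!}\,g^{(2k)}$$
converges in $L^1$, and its sum has norm at most $e^{b^2v/(2u)}$ and Fourier transform $\hat g(t)e^{vt^2/2}$. The product of $d$ copies is a function $H$ with $\kappa_u=H*\varphi_v$ and $\|H\|_{L^1}\le e^{b^2dv/(2u)}$. This proves (i).

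(ii) Both laws are products, so by scaling it is enough to treat $d=v=1$. Let $\phi$ be the standard normal density. For any symmetric $\xi$ of variance 1, Taylor's formula with integral remainder gives
$$\|E\phi(\cdot-\sqrt u\,\xi)-\phi-u\phi''/2\|_{L^1}\le u^2E\xi^4\,\|\phi^{(4)}\|_{L^1}/24 .$$
Apply this to $\xi_1$ and to a standard normal variable, and subtract. $\square$

**Lemma 2:** Let $1/2\le a\le1$, and let $\bar X_n$ be the sample mean. Put
$$X_1^*=X_1,\qquad X_n^*=aX_n+(1-a)\bar X_{n-1}\quad(n\ge2).$$
For every $\theta$, the law of $X^*_{(m)}$ is within $C(1-a)\sqrt{d\log m}$ of the law of $m$ independent $N(\theta,a^2I)$ vectors.

**Proof:** $X^*_{(n)}$ and $X_{(n)}$ determine each other. For $n\ge2$, given the past, $X_n^*$ is normal with covariance $a^2I$ and mean $\theta+(1-a)(\bar X_{n-1}-\theta)$. By the chain rule, the Kullback–Leibler divergence of the first law from the second is
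$$\frac d2\big(a^{-2}-1-\log a^{-2}\big)+\frac{d(1-a)^2}{2a^2}\sum_{n=2}^m\frac1{n-1}\le Cd(1-a)^2\log m .$$
Now use Pinsker's inequality. $\square$

**Lemma 3:** Suppose $(W,y)$ has law $[v,T]_\theta$. Each of the following can be done without knowing $\theta$ and without changing $y$.

(i) Let $0<v'<v$ and $t=1/v'-1/v$. Let $T'$ be a kernel to pairs $(y,y^+)$ whose $y$ marginal is, at every $x$, within $\alpha$ of $\varphi_{v-v'}T(x,\cdot)$. Using an independent observation $\zeta\sim N(t\theta,tI)$, one can produce $(W',y,y^+)$ with law within $\alpha$ of $[v',T']_\theta$.

(ii) If $T=\kappa_uT''$, one can produce $(W',y)$ with law within $Cd(u/v)^2$ of $[v+u,T'']_\theta$.

**Proof:** (i) Put $W'=v'(W/v+\zeta)$. Then $W'\sim N(\theta,v'I)$, and $W-W'$ is independent of $W'$ with law $\varphi_{v-v'}$. So $(W',y)$ has law $[v',\varphi_{v-v'}T]_\theta$. This is within $\alpha$ of the corresponding marginal of $[v',T']_\theta$. Draw $y^+$ from the conditional distribution of $T'(W',\cdot)$ given $y$. Applying the same kernel to two laws does not increase their distance.

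(ii) Consider the kernel which, given $x$, draws $z$ from $\kappa_u$ and then $y$ from $T''(x+z,\cdot)$. Its $y$ marginal is $T$. Draw $z$ from its conditional distribution given $y$, at $x=W$, and put $W'=W+z$.

In the resulting joint law, $z$ is independent of $W$, and the law of $y$ given $(W,z)$ is $T''(W',\cdot)$. Thus $W'-\theta$ has law $\varphi_v*\kappa_u$, and Lemma 1(ii) applies. $\square$

**Proof of Theorem 1:** Put
$$J=\lceil\log_2m\rceil,\qquad\eta=4b^2d/\ell,\qquad\sigma=\eta\sqrt{dJ}\le C\tau .$$
We may assume $\sigma\le1/4$, since $\delta_{\rm seq}\le1$. In particular $\eta\le1/4$ and $J\le\eta^{-2}$. Since $\bar X_n$ is sufficient, there are kernels $T_n$ on $R^d$ with
$$\sup_\theta\|\varphi_{1/n}T_n(\theta,\cdot)-G_\theta^n\|\le2\varepsilon.\tag{6}$$

For $0\le j<J$, block $j$ consists of the integers $n$ with $2^j\le n\le\min(2^{j+1},m)$. Consecutive blocks share an endpoint. Define
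$$u_j=\eta2^{-j-2},\qquad\nu_j=\kappa_{u_j}*\dots*\kappa_{u_{J-1}},\qquad w_j=u_j+\dots+u_{J-1}\le\eta2^{-j-1}.$$
Let $\nu_J$ be the point mass at 0, and let $w_J=0$. We will pass, approximately, through the laws
$$P(n,j)=[v(n,j),\ \nu_jT_n]_\theta,\qquad v(n,j)=1/n-w_j .$$
For $n$ in block $j$ we have $v(n,j)\ge(1-\eta)/n$.

Suppose first that we observe a $d$ dimensional Brownian motion with drift $\theta$. Its successive increments, over deterministic intervals, supply the observations needed below.

*The start.* Use an increment $\zeta$ of length $t=1/v(1,0)\le1/(1-\eta)$. Put $W=\zeta/t$, and draw $y_1$ from $\nu_0T_1(W,\cdot)$. This gives exactly $P(1,0)$.

*Within a block.* In block $j$ we pass from $n$ to
$$n'=\min(n+\lceil\eta2^j\rceil,\ 2^{j+1},\ m),$$
producing $y_{n+1},\dots,y_{n'}$ together. There are at most $2/\eta$ such steps in a block, and $n'\le(1+\eta)(n+1)$.

For an event $A$ depending only on $y_{(n)}$, let
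$$f(x)=T_{n'}(x,A)-\varphi_{1/n-1/n'}T_n(x,A).$$
By (6), $|\varphi_{1/n'}*f|\le4\varepsilon$ on all of $R^d$. Since $1/(n'u_j)\le4/\eta$, Lemma 1(i) gives
$$\sup|\nu_j*f|\le\sup|\kappa_{u_j}*f|\le4\varepsilon\, e^{2b^2d/\eta}=4\sqrt\varepsilon .$$
Also $v(n,j)-v(n',j)=1/n-1/n'$. So Lemma 3(i) takes $P(n,j)$ to within $4\sqrt\varepsilon$ of $P(n',j)$. The increment used has length
$$\frac{1/n-1/n'}{v(n,j)\,v(n',j)}\le\frac{n'-n}{(1-\eta)^2}.$$

*At the end of a block.* Let $n$ be the last point of block $j$. We have $\nu_jT_n=\kappa_{u_j}(\nu_{j+1}T_n)$ and $u_j/v(n,j)\le\eta$. So Lemma 3(ii) takes $P(n,j)$ to within $Cd\eta^2$ of $P(n,j+1)$, using no new observation.

The last law reached is $P(m,J)=[1/m,T_m]_\theta$, whose $y$ marginal is within $2\varepsilon$ of $G_\theta$. For fixed $\theta$, every step acts on the current pair $(W,y)$ as a Markov kernel. The errors therefore add, and the output has law within
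$$8J\sqrt\varepsilon/\eta+CJd\eta^2+2\varepsilon\tag{7}$$
of $G_\theta$. Now $Jd\eta^2=\sigma^2\le\sigma$, $J\le\eta^{-2}$, and $\sqrt\varepsilon=e^{-\ell/2}\le C\ell^{-4}\le C\eta^4$. Hence (7) is at most $C\sigma$.

*Return to $\{X_i\}$.* Put $a=(1-\eta)^2\ge1/2$. The output $y_1$ uses the Brownian motion only up to time $1/a^2$. For $n<i\le n'$, the output $y_i$ uses it only up to time
$$\frac{n'}{(1-\eta)^2}\le\frac{(1+\eta)\,i}{(1-\eta)^2}\le\frac i{a^2}.$$

Take $X_i^*$ from Lemma 2. Form the path with value $(X_1^*+\dots+X_i^*)/a^2$ at time $i/a^2$, for $0\le i\le m$, joining these points by independent Brownian bridges. Apply the construction to this path. By the last display, this is a sequential randomization of $\{X_i\}$.

If the $X_i^*$ were independent $N(\theta,a^2I)$, the path would be a Brownian motion with drift $\theta$. So by Lemma 2 the additional error is at most $C\eta\sqrt{d\log m}\le C\sigma$. Altogether, $\delta_{\rm seq}\le C\sigma\le C\tau$. $\square$

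## Section 5

We now give three applications. The first says when a normal approximation, established separately for each sample size, can be used sequentially. It is immediate from Theorem 1.1.

**Corollary 1:** Consider a sequence of triples $(\varepsilon,d,m)$ as in Theorem 1.1. The bounds $\max_{n\le m}\delta_n\le\varepsilon$ imply $\delta_{\rm seq}\to0$, for every choice of the experiments $\{Y_i\}$, if and only if
$$d^3\log m=o\big(\log^2(1/\varepsilon)\big).$$

For instance, if $\varepsilon=m^{-s}$ with $s>0$ fixed, the condition is $d=o((\log m)^{1/3})$.

The second application shows that Greenshtein's theorem has no approximate version under its own hypotheses.

**Corollary 2:** In each of the following cases the sample means are boundedly complete and sufficient. Yet for every $\varepsilon>0$ there is an experiment $\{Y_i\}$ with $\sup_n\delta_n\le\varepsilon$ and $\delta_{\rm seq}=1$.

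(i) $d=1$ and $m=\infty$.

(ii) $m=2$, $\theta$ ranges over the square summable sequences, and the coordinates of $X_1-\theta$ and $X_2-\theta$ are independent standard normal variables.

In case (ii), $\{Y_i\}$ can also be taken sequentially sufficient for $\{X_i\}$.

**Proof:** Assume $\varepsilon\le1/2$. For (i), use the construction of Section 3 with $J=\infty$. A sequential randomization for this experiment gives one for each finite version, with no larger error. Theorem 3.1 then gives $\delta_{\rm seq}=1$.

In (ii), bounded completeness follows from the finite dimensional case and martingale convergence; see [6]. Divide the coordinates into groups of sizes $k=1,2,\dots$. For group $k$, take the lattice of Lemma 3.1 with $2^{-k}\varepsilon$ in place of $\varepsilon$. Let $Y_1$ consist of $X_1$ and the residues of all the groups of $X_2$, and let $Y_2=X_2$. Then $\delta_1\le\sum_k2^{-k}\varepsilon=\varepsilon$ and $\delta_2=0$.

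If $\theta$ vanishes outside group $k$, the other coordinates are only auxiliary randomness. So $\delta_{\rm seq}$ is at least the sequential deficiency of the experiment of Section 3 for the triple $(2^{-k}\varepsilon,k,2)$. For these triples $\tau\to\infty$, and Theorem 3.1 applies. $\square$

Finally we return to stopping problems. In contrast with Corollary 2(i), a bound survives at infinite horizon.

**Theorem 1:** Let $d<\infty$, $m=\infty$, and suppose $\delta_n\le\varepsilon$ for all $n$, where $0<\varepsilon\le e^{-3}$. In every stopping problem (Definition 2.1), whatever the cost per observation,
$$r(X)-r(Y)\le C\,\frac{d^{3/2}(\log\ell)^{3/2}}{\ell}.$$

**Proof:** If $\beta\ge1$, it is optimal in both experiments to take no observations. So assume $\beta<1$.

Truncation shows that the finite horizon Bayes risks converge to $r(Y)$. Choose a finite horizon Bayes rule, obtained by backward induction, with stopping time $N$. Choose the horizon and the terminal actions so that its risk is at most $r(Y)+1/\ell$.

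Stopping at once adds at most 1 to the cost already paid. Hence $\beta E(N-n\mid Y_{(n)})\le1$ on $\{N>n\}$. With $q=\lceil2/\beta\rceil\le3/\beta$, Markov's inequality gives
$$P(N>n+q)\le\tfrac12P(N>n).$$
Let $s=\lceil\log_2\ell\rceil$. Then $P(N>sq)\le1/\ell$, so truncating $N$ at $sq$ adds at most $1/\ell$ to the risk.

Next round the truncated time up to a multiple of $g=\lceil1/(\beta\ell)\rceil$, keeping the terminal action. This adds at most $\beta(g-1)\le1/\ell$. The resulting procedure uses at most $m'=\lceil3s\ell\rceil$ batches of size $g$, and its total loss lies in $[0,3s+2]$.

The batch means of $\{X_i\}$, multiplied by $\sqrt g$, are independent $N(\sqrt g\,\theta,I)$. By sufficiency, their fixed size deficiencies relative to the batches of $\{Y_i\}$ are at most $\varepsilon$. Apply Theorem 4.1 with horizon $m'$, and run the procedure on the simulated batches. This gives
$$r(X)\le r(Y)+\frac3\ell+C(3s+2)\frac{d^{3/2}\sqrt{\log m'}}{\ell}.$$
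Both $s$ and $\log m'$ are at most $C\log\ell$. $\square$

**Remark 1:** For fixed $d$, Example 2.1, applied to one coordinate, shows that this bound is sharp apart from the factor $(\log\ell)^{3/2}$. We have not determined whether that factor, or the power of $d$, can be reduced for stopping problems.

**Remark 2:** The upper bound in Section 4 uses the whole parameter set $R^d$, and the experiments of Section 3 have dependent observations. We make no claim about the sharp rate for a bounded parameter set, or when the $Y_i$ are required to be independent.
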